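# On the Limits of Coding Across Files in Single-Hop Content-Centric Mobile Networks with Subpacketization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malik, Lim, and Shin studied the order of the delay of maximum distance separable (MDS)-coded caching when a file has $K$ subpackets and at most one subpacket is received per slot. We ask how much any other code can gain in their model (reshuffling mobility, static caches, single-hop delivery), assuming zero-error decoding and scheduling that does not depend on the file values. Suppose that each of $n$ nodes stores $S$ subpackets and is in range with probability $a$. We prove that the mean delays $D_m$ of the files satisfy
$$\prod_m\left(1-\kappa/D_m\right)\ge(1-a)^{nS}$$
with $\kappa=K^2/(K+1)$. This holds for every code, including nonlinear codes that mix files and recode at the senders. MDS caching obeys the same inequality with $\kappa=K$, so all other coding is worth less than one subpacket per file. In the scaling regime of Malik et al., this determines the optimal delay up to a factor $1+o(1)$. For scalar linear codes whose stored subpackets are forwarded unchanged, we raise the constant to $\kappa=\Gamma(K+\frac12)^2/\Gamma(K)^2=K-\frac14+O(1/K)$. This constant is best possible for every $K$: a weighted LT code over a large field attains it, and beats MDS caching, when the Zipf exponent is 2, $K$ and $S$ are fixed, the library grows sublinearly in $n$, and the delay tends to infinity.

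## I. Introduction

A requester in a fast-moving network sees a random sample of the caches in each slot and can download only a small piece from one of them. Encoding each file by its own MDS code makes every new piece of that file useful. It does not follow that this is the best use of the memory. A stored sum of pieces of several files can serve the requesters of all of them, and a sender can tailor its transmission to what the requester already holds. This paper bounds the value of these possibilities.

### A. Prior Work

Alfano et al. [2] analyzed content-centric networks under reshuffling mobility with whole-file transfers. Malik et al. [1] introduced subpacketization and optimized, in the order sense, the memory allocation of uncoded and of MDS-coded caching. Their optimization stays within those two families. MDS allocations for related models were studied in [3]–[5], and an order-level converse for static device-to-device networks was given in [6].

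If file $m$ must be decodable from *every* set of $t_m$ packets, separate MDS coding is optimal. This is the theory of priority encoding and multilevel diversity coding [7], [8]. It does not apply to mean decoding times, as work on random access in DNA storage shows. There, one of $k$ information symbols is recovered from random samples of a linear code. Bar-Lev et al. [9] proved that $(k+1)/2$ samples are needed on average and found codes that need fewer than $k$. Files of several symbols were considered in [10]. The achievable ratio to $k$ was lowered to $\pi^2/12$ in [11], and to about $0.7869$ with LT codes by Hofmeister et al. [12]. The latter also proved a lower bound of $\pi/4$ for binary fully symmetric codes under peeling, and observed that those codes do not meet it. Bar-Lev et al. [13] extended that bound to symmetric linear ensembles under optimal decoding.

These are the closest results to ours, and at $K=1$ our two constants equal their $1/2$ and $\pi/4$. Our subject is the dependence on $K$, together with the limit of one download per slot, unequal popularities, and nonlinear codes.

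We borrow the principal extension of a polymatroid [14], the concavity of Poisson-averaged matroid rank [15], LT codes with weighted selection [16], [17], and Sellke's threshold construction [18]. Our degree distribution was suggested by the invariance of Poisson processes with exponential intensity [19].

### B. Main Contribution

All results concern the model of Section II.

- We prove a non-asymptotic bound on the delays of arbitrary codes (Theorem 1). It differs from the MDS formula by less than one subpacket, for every popularity distribution and transmission range.
- We deduce the optimal delay, including its leading constant, throughout the scaling regime of [1] (Corollary 1).
- For scalar linear codes without recoding, we reduce the possible saving to less than a quarter of a subpacket (Theorem 2).
- For fixed $K$ and $S$, large fields, and growing delay, we construct linear codes that meet Theorem 2 asymptotically at Zipf exponent 2. For exponents below 2, we obtain a saving that tends to $3/(4\pi)\approx0.239$ subpackets as $K$ grows (Theorem 3).

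### C. Organization

Section II gives the model, and Section III converts it into a Poisson sampling problem. Sections IV and V contain the lower bounds, and Section VI the construction. Section VII compares the results, and Section VIII concludes. The longer proofs are in the Appendix.

### D. Notations

We write $x^+=\max(x,0)$ and $H_\alpha(M)=\sum_{m\le M}m^{-\alpha}$. Entropy $\mathsf H$ is measured in subpackets. The variable $G$ is a sum of $K$ independent unit exponentials, and
$$g=\mathbb E\sqrt G=\frac{\Gamma(K+1/2)}{\Gamma(K)},\qquad \kappa_K=g^2 .$$
The sequence $\kappa_K/(K-\frac14)$ tends to 1, and the ratio of consecutive terms is $1-1/(16K^3+12K^2)$. Hence $K-\frac14<\kappa_K=K-\frac14+O(1/K)$. Jensen's inequality gives $\kappa_K<K$. We often use
$$1/x\le 1/(1-e^{-x})\le 1+1/x\qquad(x>0).\tag{1}$$

## II. Prerequisite and System Model

### A. Overview of MDS Coding

An MDS code maps a file of $K$ subpackets to $r$ coded subpackets, any $K$ of which determine the file. Reed–Solomon codes do this over any field with at least $r$ elements. *MDS caching* [1] stores $r_m$ coded subpackets of file $m$ at distinct nodes.

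Any groups of at most $n$ subpackets each, with at most $nS$ subpackets in total, can be stored so that every group occupies distinct nodes and no node holds more than $S$. To do so, list the groups one after another and deal the list cyclically to the nodes.

### B. System Model

The files $W_1,\dots,W_M$ are independent and uniform on $\mathcal X^K$, where $\mathcal X$ is the finite subpacket alphabet. Node $v\in\{1,\dots,n\}$ stores a fixed function $Z_v\in\mathcal X^S$ of the library. As in the delay analysis of [1], each node is in range of the requester with probability $a\in(0,1)$, independently over nodes and slots, and the requester's own cache is not used. Put
$$\mu=-\ln(1-a),\qquad B=\mu nS .$$

In each slot the requester takes an *action*. It either idles, or picks a node $v$ in range and a map $e:\mathcal X^S\to\mathcal X$ and receives $e(Z_v)$. Actions may depend on the request, on present and past positions, and on additional randomness. They may not depend on future positions or on the file values.

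A *scheme* consists of the caches and a policy for each request. It is *linear* if $\mathcal X$ is a vector space over a finite field, every stored subpacket is a linear combination of the $MK$ library subpackets with scalar coefficients, and every transmission is one stored subpacket. MDS caching is linear.

### C. Performance Metrics

**Definition 1.** For a request for file $m$, let $T_m$ be the first slot at which the received subpackets determine $W_m$ for every value of the library. Set $D_m=\mathbb ET_m$ and $D_{avg}=\sum_mp_mD_m$, where $p_m>0$ is the popularity of file $m$.

We consider only schemes with finite delays. Clearly $D_m\ge K$. The Zipf distribution is $p_m=m^{-\alpha}/H_\alpha(M)$. In [1] the throughput is obtained from the delay as $\Theta(1/(naD_{avg}))$, so we state results for delay only.

**Definition 2.** The benchmark delay per subpacket is
$$\Phi=\min\Big\{\sum_m\frac{p_m}{1-e^{-x_m}}\;:\;x_m>0,\ \sum_mx_m\le B\Big\}.\tag{2}$$

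This convex problem is solved by $x_m=2\operatorname{arsinh}(c\sqrt{p_m})$, with $c$ fixed by $\sum_m x_m=B$. By (1) and the Cauchy–Schwarz inequality,
$$\frac{(\sum_m\sqrt{p_m})^2}{B}\le\Phi\le1+\frac{(\sum_m\sqrt{p_m})^2}{B}.\tag{3}$$

**Lemma 1.** *MDS caching always has $D_{avg}\ge K\Phi$. If $K<n$ and*
$$\eta=\max\left\{\frac{(K+1)M}{nS},\,(1-a)^{n-K}\right\}<1,$$
*then over a field with at least $n$ elements it achieves $D_{avg}\le K\Phi/(1-\eta)$.*

*Proof.* The requester needs $K$ slots in which a holder of its file is in range. Thus $D_m\ge K/(1-e^{-\mu r_m})$, which gives the first claim.

For the second, take the optimal $x_m$ and set $r_m=\min\{n,K+\lceil(1-\eta)x_m/\mu\rceil\}$. Then $\sum_mr_m\le nS$. Until decoding, a slot brings a new subpacket with probability at least $1-e^{-\mu(r_m-K)}$. This is at least $(1-\eta)(1-e^{-x_m})$, by the definition of $\eta$ if $r_m=n$ and by concavity otherwise. ∎

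## III. Content Delivery as Poisson Sampling

The requester can use only one of the nodes that it meets in a slot. To exploit this, we replay its policy at a higher speed with contacts that arrive one at a time. Downloads that cannot be sped up are replaced by *hints*, which are charged as extra memory.

### A. Simulation of a Delivery Policy

For a general scheme, the *sources* are the $n$ caches. For the bound on linear schemes, they are instead the $nS$ stored subpackets. In both cases we denote the sources by $Z_v$, and $\sum_v\mathsf H(Z_v)\le nS$.

Give each source a Poisson clock of rate $\mu$, and each file $m$ a hint clock of rate $\nu_m$, all independent. Let $A_t$ be the set of rings up to time $t$. For a finite set $A$ of rings, let $Z_A$ collect the sources that rang, and let $k_m(A)$ count the hints for $m$.

**Definition 3.** File $m$ is *retrievable* from $A$ if one can choose, for each source ring $j\in A$, an $\mathcal X$-valued function $U_j$ of its source such that $\mathsf H(W_m\mid (U_j)_j)\le k_m(A)$. Let $\tau_m$ be the first time at which $m$ is retrievable from $A_t$.

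Retrievability is preserved when rings are added.

**Lemma 2.** *If $0<\sigma_m<1$ and $\nu_m=(1-\sigma_m)/\sigma_m+\ln\sigma_m$, then $\mathbb E\tau_m\le\sigma_mD_m$.*

*Proof.* We drop the index $m$ from $\sigma$ and $\nu$, and note that $\nu>0$. Given the previous actions, let $\rho_v$ be the probability that the next action uses source $v$, and let $\rho_0$ be the probability of idling. Any $k$ sources lie on at most $k$ nodes, so their $\rho_v$ sum to at most $1-e^{-\mu k}$. Therefore
$$\sum_v(\rho_v/\sigma-\mu)^+\le\max_{x\ge0}\left[\frac{1-e^{-x}}\sigma-x\right]=\nu.\tag{4}$$

Generate the next action from the first of the following events:

- a ring of source $v$ that is accepted, which happens with probability $\min\{1,\rho_v/(\sigma\mu)\}$;
- a hint for $m$ that is converted into a use of source $v$, which happens with probability $(\rho_v/\sigma-\mu)^+/\nu$;
- a ring of a private clock of rate $\rho_0/\sigma$, which produces an idle action.

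The conversion probabilities sum to at most 1 by (4). Once a source is selected, draw the map $e$ from its conditional law.

Source $v$ is selected at total rate $\rho_v/\sigma$. Hence the actions have their original law, and the times between them are independent exponentials of mean $\sigma$, independent of the actions. The replay therefore ends after a mean time $\sigma D_m$.

At that point the downloads determine $W_m$. At most $k_m$ of them came from hints, and the others came from distinct source rings. Thus $m$ is retrievable. ∎

### B. A Rank Function with Hints

For a set $J$ of files, define
$$f(A,J)=\min_{I\supseteq J}\Big[\mathsf H(Z_A,W_I)+\sum_{m\notin I}k_m(A)\Big],\qquad f(A)=f(A,\emptyset).$$
This is the principal extension [14], in which a hint acts as a generic coded subpacket of its file.

**Lemma 3.** *The function $f$ is bounded, nondecreasing, and submodular in $(A,J)$, and $f(\emptyset,J)=K|J|$. A ring of source $v$ raises it by at most $\mathsf H(Z_v)$. A hint raises it by at most 1, and by 0 if its file is in $J$. Moreover,*
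$$f(A,J\cup\{m\})-f(A,J)\le\big(\mathsf H(W_m\mid Z_A)-k_m(A)\big)^+.\tag{5}$$

*Proof.* The bracket is submodular in $(A,I)$, because entropy is submodular and so is each indicator $\mathbf 1\{j\in A,\ m\notin I\}$. If $I$ and $I'$ are minimizers for $(A,J)$ and $(A',J')$, then $I\cup I'$ and $I\cap I'$ are admissible for the union and the intersection. This proves submodularity. For (5), add $m$ to a minimizer for $(A,J)$. The other claims follow directly from the definition. ∎

For any bounded function $\phi$ of the ring counts, differentiating the Poisson probabilities gives
$$t\frac{d}{dt}\mathbb E\phi(A_t)=\mathbb E\sum_{j\in A_t}\big[\phi(A_t)-\phi(A_t-j)\big].\tag{6}$$

Let $h(t)=\mathbb Ef(A_t)$, and define the *redundancy* $w(t)=h(t)-th'(t)$. It is nonnegative by (6) and submodularity. Since $(h/t)'=-w/t^2$ and $h$ is bounded,
$$\int_0^\infty\frac{w(t)}{t^2}\,dt=h'(0)\le B+\sum_m\nu_m.\tag{7}$$
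Both lower bounds follow by showing that early retrieval forces early redundancy.

## IV. Delay Limit for Arbitrary Codes

**Proposition 1.** *If every $\mathbb E\tau_m$ is finite, then*
$$\int_0^\infty\frac{w(t)}{t^2}\,dt\ge\frac{K^2}{K+1}\sum_m\frac1{\mathbb E\tau_m}.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *Every scheme satisfies, with $\kappa=K^2/(K+1)>K-1$,*
$$\prod_{m=1}^M\Big(1-\frac{\kappa}{D_m}\Big)\ge(1-a)^{nS},\qquad\text{and hence}\qquad D_{avg}\ge\kappa\Phi.\tag{8}$$

*Proof.* Choose $\sigma_m=1-\kappa/D_m\in(0,1)$. Lemma 2, Proposition 1, and (7) give
$$\sum_m\frac{\kappa}{\sigma_mD_m}\le B+\sum_m\Big(\frac{1-\sigma_m}{\sigma_m}+\ln\sigma_m\Big).$$
Since $\kappa/D_m=1-\sigma_m$, this reduces to $-\sum_m\ln\sigma_m\le B$, which is the product inequality. The numbers $x_m=-\ln\sigma_m$ are then feasible in (2), and $D_m=\kappa/(1-e^{-x_m})$. ∎

**Corollary 1.** *Consider the regime of [1], namely $M=\Theta(n^\beta)$, $K=\Theta(n^\gamma)$, $S=\Theta(K)$, and $a=\Omega(\log n/n)$, with $0<\beta,\gamma<1$. For any popularity distribution, the infimum of $D_{avg}$ over all schemes and alphabets is $(1+o(1))K\Phi$, and MDS caching achieves it to this accuracy.*

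*Proof.* Here $K\to\infty$ and $\eta\to0$. Combine Theorem 1 with Lemma 1. ∎

**Remark 1.** The term $\log K/a$ in the third case of [1, Theorem 3] is not a fundamental limit. For $\alpha>2/\beta$ and $a=\log n/n$, that case applies and the term has order $n$. However, (3) and Corollary 1 give the delay $(1+o(1))K$.

## V. Delay Limit for Linear Codes

For a linear scheme, with the stored subpackets as sources, $f(A)$ is a matroid rank function. Its Poisson average is then concave, which lets us compare the scheme with a system that contains only hints.

**Proposition 2.** *For a linear scheme, if every $\mathbb E\tau_m$ is finite, then*
$$\int_0^\infty\frac{w(t)}{t^2}\,dt\ge\kappa_K\sum_m\frac1{\mathbb E\tau_m}.$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Every linear scheme, over any finite field, satisfies (8) with $\kappa=\kappa_K>K-\frac14$.*

*Proof.* Repeat the proof of Theorem 1 with Proposition 2 in place of Proposition 1. ∎

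## VI. Optimal Linear Caching Across Files

### A. Code Construction

The library is split into blocks of bounded size. A *block code* is specified by a positive rational probability vector $(u_i)$ on the files of a block and a finitely supported rational degree distribution $(\Omega_d)$ with $\Omega_1>0$. A *pattern* is a tuple $(i_1,\dots,i_d)$ of files of the block, and it has probability $\Omega_du_{i_1}\cdots u_{i_d}$. Put $\omega(z)=\sum_dd\,\Omega_dz^{d-1}$.

First encode each file by a long MDS code. A stored subpacket with pattern $(i_1,\dots,i_d)$ is the sum of one MDS-coded subpacket of each of $i_1,\dots,i_d$. No MDS-coded subpacket is used twice.

Decoding proceeds in rounds. File $i$ is decoded once $K$ received subpackets each have exactly one undecoded entry, equal to $i$. Let $N_i$ be the number of independent random patterns needed to decode $i$.

**Lemma 4.** *Suppose that a block code has $C$ patterns, and that $r$ times each pattern probability is an integer. Storing $r+KC$ subpackets at distinct nodes achieves $D_i\le(1+1/(\mu r))\,\mathbb EN_i$ for every file of the block.*

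*Proof.* Store $r$ subpackets in exact proportion to the pattern probabilities, and $K$ spares of each pattern. The requester watches the first $r$ holders. Whenever some of them are in range, it downloads from a uniformly chosen one. It then watches a spare of the same pattern in place of that holder, if a spare remains.

The downloaded patterns are independent and have the prescribed law. Each download takes $1/(1-e^{-\mu r})$ slots on average. The first $K$ downloads of each pattern are distinct subpackets, and the decoder never needs more than $K$ of one pattern. Wald's identity and (1) complete the proof. ∎

The decoder has the following exact description.

**Lemma 5.** *Draw a Poisson number of patterns with mean $t$. The sets decoded in successive rounds have the joint law of the sets*
$$R_0=\emptyset,\qquad R_{\ell+1}=\{i:G_i\le t\,u_i\,\omega(z_\ell)\},\qquad z_\ell=\sum_{i\in R_\ell}u_i,$$
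*where the $G_i$ are independent copies of $G$.*

*Proof.* Suppose that $R_\ell$ has been decoded. For $i\notin R_\ell$, the next round counts the patterns with exactly one entry outside $R_\ell$, equal to $i$. These patterns have total probability $u_i\omega(z_\ell)$.

These sets of patterns are disjoint for different $i$, and they grow with $\ell$. If one of their patterns was examined in an earlier round, it was examined for the same $i$. Given the past, the counts therefore receive independent Poisson increments.

The same law results if each file reads its own unit-rate Poisson process at time $tu_i\omega(z_\ell)$. The $K$th point of that process is $G_i$. ∎

### B. Choice of Weights and Degrees

**Proposition 3.** *Fix $K$ and $\epsilon>0$.*

1. *There are integers $b,L\ge2$ such that the block code on the files $b,\dots,Lb-1$ with $u_i\propto i^{-2}$ and $\Omega_d\propto1/d$ for $d\le L$ satisfies*
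$$\sum_{i=b}^{Lb-1}\frac{\mathbb EN_i}{i^2}\le(1+\epsilon)\,\kappa_K\ln^2L.$$
2. *If $K\ge7$, there is a block code on some number $b$ of files, with degrees at most 2, such that $\mathbb EN_i\le(\kappa_K'+\epsilon)b$ for all $i$. Here $\kappa'_K$ depends only on $K$, and $K-\kappa_K'\to3/(4\pi)$ as $K\to\infty$.*

*Proof.* See Appendix C. ∎

In the first code, popular files are decoded early and gradually release subpackets of less popular ones. Away from the ends of the block, the mean number of usable subpackets of a file then grows quadratically in time. This matches the comparison used in Appendix B.

### C. Optimal Performance

**Theorem 3.** *Fix $K$, $S$, and a Zipf exponent $0<\alpha\le2$. Let $M\to\infty$ with $M=o(n)$ and $\Phi\to\infty$. Let $D^*_{lin}$ be the infimum of $D_{avg}$ over linear schemes and finite fields.*

1. *If $\alpha=2$, then*
$$D^*_{lin}=(\kappa_K+o(1))\,\Phi=(1+o(1))\,\frac{\Gamma(K+\frac12)^2}{\Gamma(K)^2}\cdot\frac{6\ln^2M}{\pi^2\,naS}.$$
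2. *If $\alpha<2$ and $K\ge7$, then $\kappa_K\Phi\le D^*_{lin}\le(\kappa_K'+o(1))\Phi$.*

*In particular, for every $K$, the constant in Theorem 2 cannot be increased.*

*Proof.* See Appendix D. ∎

By (3), the hypotheses hold, for example, when $M=\Theta(n^\beta)$ with $0<\beta<1$ and $a=\Theta(\log n/n)$.

## VII. Performance Comparison

The table lists $D_{avg}/(K\Phi)$. MDS caching cannot go below 1, by Lemma 1.

| $K$ | 1 | 2 | 3 | 10 | 20 |
|---|---|---|---|---|---|
| Lower bound for all schemes | 0.500 | 0.667 | 0.750 | 0.909 | 0.952 |
| Lower bound for linear schemes, attained in Theorem 3.1 | 0.785 | 0.884 | 0.920 | 0.975 | 0.988 |

For a given $K$, the supremum over all networks and schemes of the relative saving below $K\Phi$ therefore lies between $1-\kappa_K/K\sim1/(4K)$ and $1/(K+1)$. It has order exactly $1/K$.

## VIII. Concluding Remarks

With static caches and single-hop delivery, subpacketization itself limits the benefit of mixing files. MDS caching can be beaten for every fixed $K$, but in the regime of [1] it is optimal up to a factor $1+o(1)$.

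Two questions remain open. We do not know whether recoding, vector-linear codes, or nonlinear codes can go below $\kappa_K$. For $\alpha<2$ and large $K$, we have located the best linear saving only between $3/(4\pi)$ and $1/4$ of a subpacket. The bounds do not cover relaying or caches that change during delivery.

## Appendix

### A. Proof of Proposition 1

Call $j\in A$ *pivotal* for $m$ if $m$ is retrievable from $A$ but not from $A-j$. Let $P_m(A)$ be the number of such rings.

*Step 1: few pivotal rings force redundancy.* Let $J$ be any set of files retrievable from $A$. By (5), $f(A,J)=f(A)$.

Deleting a ring removes either one hint or one subpacket $U_j$. Hence, for $m\in J$, the quantity $\mathsf H(W_m\mid Z_{A-j})-k_m(A-j)$ is at most 1. It is at most 0 unless $j$ is pivotal for $m$. Applying (5) to each file of $J$ gives
$$f(A)-f(A-j)\le f(A,J)-f(A-j,J)+\#\{m\in J:j\text{ is pivotal for }m\}.$$
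By submodularity,
$$\sum_{j\in A}[f(A,J)-f(A-j,J)]\le f(A,J)-f(\emptyset,J)=f(A)-K|J|.$$
Combining the two inequalities,
$$f(A)-\sum_{j\in A}[f(A)-f(A-j)]\ge\sum_{m\in J}(K-P_m(A)).$$
Take for $J$ the retrievable files with $P_m(A)<K$. Then (6) yields
$$w(t)\ge\sum_m\psi_m(t),\qquad\psi_m(t)=\mathbb E\big[\mathbf 1\{\tau_m\le t\}\,(K-P_m(A_t))^+\big].\tag{9}$$

*Step 2: many pivotal rings cannot persist.* Fix $m$, drop the index, and let $z(t)=\Pr\{\tau\le t\}$. By (6), $tz'(t)=\mathbb EP(A_t)$. Thus $\psi\ge Kz-tz'$, which is equivalent to
$$(t^{-K}z)'\ge-t^{-K-1}\psi.\tag{10}$$

Once a file is retrievable, adding rings can only shrink its set of pivotal rings. So $\psi$ is nondecreasing. It is also continuous, with $\psi(0)=0$ and $\psi\le K$. We may therefore write $\psi(t)=K\Pr\{\xi\le t\}$ for a random variable $\xi\in(0,\infty]$.

Integrating (10) from $t$ to infinity gives
$$z(t)\le t^K\int_t^\infty\frac{\psi(s)}{s^{K+1}}\,ds=\mathbb E\min\{1,(t/\xi)^K\}.$$
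Consequently,
$$\mathbb E\tau=\int_0^\infty(1-z(t))\,dt\ge\frac K{K+1}\,\mathbb E\xi .$$
By Jensen's inequality,
$$\int_0^\infty\frac{\psi(t)}{t^2}\,dt=K\,\mathbb E\frac1\xi\ge\frac{K}{\mathbb E\xi}\ge\frac{K^2}{(K+1)\,\mathbb E\tau}.$$
Summing over $m$ and using (9) completes the proof. ∎

### B. Proof of Proposition 2

For a linear scheme all entropies in the definition of $f$ are ranks. So $f$ is integer-valued, and each ring raises it by 0 or 1.

For a nonnegative vector $x$ indexed by the clocks, let $\bar f(x)=\mathbb Ef(A)$, where clock $c$ rings an independent Poisson number of times with mean $x_c$. Write $A+c$ for $A$ with one new ring of clock $c$.

*Step 1: $\bar f$ is concave.* We repeat the argument of [15], since it must also cover hints. We have $\partial_c\bar f=\mathbb E[f(A+c)-f(A)]$ and $-\partial_c\partial_{c'}\bar f=\mathbb E\,\Delta_{cc'}(A)$, where
$$\Delta_{cc'}(A)=f(A+c)+f(A+c')-f(A+c+c')-f(A).$$
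This equals 1 if $f(A+c)=f(A+c')=f(A+c+c')=f(A)+1$, and it equals 0 otherwise.

Suppose that $\Delta_{cc'}=\Delta_{c'c''}=1$, where the clocks need not be distinct. Submodularity gives $f(A+c+c'+c'')\le f(A)+1$, and so $\Delta_{cc''}=1$. Thus $\Delta(A)$ is the matrix of a symmetric and transitive relation. It consists of disjoint all-ones diagonal blocks and zeros, so it is positive semidefinite. Hence $\bar f$ is concave.

*Step 2: comparison with hints alone.* Let $x$ be the vector of mean ring counts of $A_t$. Then $\bar f(x)-x\cdot\nabla\bar f(x)=w(t)$.

If $m$ is retrievable from $A$, then $f(A)=f(A,\{m\})$, and by Lemma 3 a further hint for $m$ does not raise $f(A)$. The partial derivative of $\bar f$ at $x$ along that hint clock is therefore at most $\Pr\{\tau_m>t\}$.

Let $x'$ give mean $y_m$ to the hint clock of each file $m$, and mean 0 to all sources. On hints alone, $f=\sum_m\min\{K,k_m\}$. Also,
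$$\mathbb E\min\{K,\mathrm{Poisson}(y)\}=\int_0^y\Pr\{G>s\}\,ds=\mathbb E\min\{G,y\}.$$
The tangent inequality $\bar f(x')\le\bar f(x)+(x'-x)\cdot\nabla\bar f(x)$ now gives
$$w(t)\ge\sum_m\big[\mathbb E\min\{G,y_m\}-y_m\Pr\{\tau_m>t\}\big].$$

Choose $y_m=b_m^2t^2$ with $b_m>0$, divide by $t^2$, and integrate. Since $\int_0^\infty t^{-2}\min\{G,b^2t^2\}\,dt=2b\sqrt G$, we obtain
$$\int_0^\infty\frac{w(t)}{t^2}\,dt\ge\sum_m\big[2gb_m-b_m^2\,\mathbb E\tau_m\big].$$
Taking $b_m=g/\mathbb E\tau_m$ completes the proof. ∎

### C. Proof of Proposition 3

Let patterns arrive as a Poisson process of rate 1. The mean decoding time of file $i$ is then $\mathbb EN_i$. So $\sum_iu_i\mathbb EN_i$ is the time integral of the mean undecoded weight.

*Part 1.* Fix $L$ and let $b\to\infty$. Write $u_i=c_bb/i^2$, where $c_b\ge\frac12$ and $c_b\to c=L/(L-1)$. Put
$$t=bH_1(L)s,\qquad\varphi(Y)=\sum_{d=0}^{L-1}(1-Y)^d .$$
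In Lemma 5, if the undecoded weight after one round is $Y$, then file $i$ is undecoded after the next round exactly when $G_i(i/b)^2>c_bs\varphi(Y)$.

Since $\max_iu_i\to0$, Chebyshev's inequality shows that, in probability,
$$\sum_iu_i\mathbf 1\{G_i(i/b)^2>v\}\to\Psi(v):=c\int_1^L\theta^{-2}\Pr\{G\theta^2>v\}\,d\theta .$$
The convergence is uniform in $v$, because both sides are monotone and $\Psi$ is continuous and vanishes at infinity. For fixed $s$ and $\ell$, the undecoded weight after $\ell$ rounds therefore converges to $Y_\ell$, where $Y_0=1$ and $Y_{\ell+1}=\Psi(cs\varphi(Y_\ell))$. This sequence decreases to a limit $Y=Y(s)$ with
$$Y=\Psi(v),\qquad v=cs\varphi(Y).$$

The first round alone bounds the mean undecoded weight by $\Pr\{G>s/(2L^2)\}$, which is integrable in $s$. The reverse Fatou lemma gives
$$\limsup_{b\to\infty}\sum_i\frac{\mathbb EN_i}{i^2}\le\frac{H_1(L)}c\int_0^\infty Y(s)\,ds.\tag{11}$$

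It remains to bound the fixed point. Integrating $\theta^{-2}$ over $\theta>\sqrt{v/G}$ shows that $\Psi(v)\le cg/\sqrt v$. Hence $Y^2\varphi(Y)\le cg^2/s$. Moreover,
$$Y^2\varphi(Y)=Y-Y(1-Y)^L\ge Y-1/L,$$
and (1) gives $1/\varphi(Y)\le Y+1/L$. It follows that $1/\varphi(Y)\le cg^2/s+2/L$, and so
$$v\ge\frac{s^2}{g^2+2s/L}.$$
Thus $G\theta^2>v$ implies $s<g\theta\sqrt G+2G\theta^2/L$. Integrating $Y(s)=\Psi(v)$ over $s$, we get
$$\int_0^\infty Y(s)\,ds\le c\int_1^L\theta^{-2}\Big(g^2\theta+\frac{2K\theta^2}L\Big)d\theta\le c\,(\kappa_K\ln L+2K).$$
The right side of (11) is therefore at most $(1+\ln L)(\kappa_K\ln L+2K)$. Choose $L$ large, and then $b$ large.

*Part 2.* Take $u_i=1/b$, $\Omega_1=1-\delta$, and $\Omega_2=\delta$. Let $F$ be the distribution function of $G$, and put
$$\chi(x)=\frac{x}{\omega(F(x))}=\frac{x}{1+\delta(2F(x)-1)}.$$
Stirling's bound gives $xF'(x)\le\sqrt{K/(2\pi)}$. So $\chi$ is strictly increasing whenever $1-\delta>\delta\sqrt{2K/\pi}$. For $K\ge7$, this holds in a neighborhood of $\delta_K=3/(2\sqrt{\pi K})$.

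At time $t=bs$, the limiting recursion from Lemma 5 is $z_{\ell+1}=F(s\omega(z_\ell))$. Its limit is $F(x)$, where $\chi(x)=s$. The limiting undecoded weight is thus $\Pr\{\chi(G)>s\}$. The argument of Part 1, with dominating function $\Pr\{G>(1-\delta)s\}$, and the symmetry between the files give
$$\limsup_{b\to\infty}\mathbb EN_i/b\le\mathbb E\chi(G).$$
Define $\kappa'_K$ as $\mathbb E\chi(G)$ at $\delta=\delta_K$. By continuity, a nearby rational $\delta$ proves the stated bound.

To evaluate $\kappa_K'$, let $V=2F(G)-1$, which is uniform on $[-1,1]$. Then
$$\kappa_K'=K-\delta_K\,\mathbb E[GV]+\delta_K^2\,\mathbb E\frac{GV^2}{1+\delta_KV}.$$
For an independent copy $G'$ of $G$, we have $\mathbb E[GV]=\frac12\mathbb E|G-G'|\sim\sqrt{K/\pi}$, by the central limit theorem and uniform integrability. Also, $\mathbb E[GV^2]=K/3+O(\sqrt K)$. Hence
$$\kappa_K'=K-\frac3{2\pi}+\frac3{4\pi}+o(1)=K-\frac3{4\pi}+o(1).\qquad∎$$

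### D. Proof of Theorem 3

The lower bounds are Theorem 2. Since $\Phi\to\infty$, (3) gives $\Phi\sim(\sum_m\sqrt{p_m})^2/B$.

For the upper bounds, fix $\epsilon\in(0,1)$ and a block code from Proposition 3. Complete any partial block with all-zero files, and round each value of $r$ up as Lemma 4 requires. There will be $O(M)$ blocks, so rounding and spares use $O(M)=o(n)$ memory. Each block will use $o(n)$ subpackets, so the placement of Section II-A applies.

*Part 1.* Let $Q=\lceil\log_L((M+1)/b)\rceil$. For $0\le j<Q$ and $0\le k<L^j$, form the block
$$\{iL^j+k:b\le i<Lb\},$$
in which file $iL^j+k$ plays the role of $i$. Give it $r=(1-\epsilon)nS/(QL^j)$. Before rounding, these values sum to $(1-\epsilon)nS$.

Each of the files $m<b$ is stored separately as $\lfloor n/Q\rfloor$ MDS-coded subpackets. These files use $o(n)$ memory and have delay $O(1+Q/B)$.

File $iL^j+k$ has popularity at most $1/(H_2(M)\,i^2L^{2j})$. Lemma 4 and Proposition 3 give
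$$D_{avg}\le O\Big(1+\frac QB\Big)+\frac1{H_2(M)}\sum_{j<Q}L^j\sum_i\frac{\mathbb EN_i}{i^2L^{2j}}\cdot\frac{QL^j}{(1-\epsilon)B}$$
$$\le O\Big(1+\frac QB\Big)+\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\kappa_K(Q\ln L)^2}{H_2(M)\,B}.$$
Here $Q\ln L\sim\ln M$ and $\Phi\sim\ln^2M/(H_2(M)B)$, so the first term is $o(\Phi)$. Letting $\epsilon\to0$ proves the first equality. The second follows from $H_2(M)\to\pi^2/6$ and $\mu\sim a$, which holds because $\Phi\to\infty$ forces $a\to0$.

*Part 2.* Form blocks of $b$ consecutive files, and let $\bar p_j$ be the total popularity of block $j$. Give that block
$$r=(1-\epsilon)\,nS\,\frac{\sqrt{\bar p_j}}{\sum_k\sqrt{\bar p_k}} .$$
This is $o(n)$ because $\sum_m m^{-\alpha/2}$ diverges. Lemma 4 and Proposition 3 give
$$D_{avg}\le O(1)+\frac{\kappa_K'+\epsilon}{(1-\epsilon)B}\Big(\sum_j\sqrt{b\,\bar p_j}\Big)^2 .$$
Since $p_m$ is decreasing,
$$\sum_j\sqrt{b\,\bar p_j}\le b\sqrt{p_1}+\sum_m\sqrt{p_m}=(1+o(1))\sum_m\sqrt{p_m}.$$
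Letting $\epsilon\to0$ completes the proof. ∎
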